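# EXACT CONVERGENCE FACTOR OF THE PARALLEL MATRIX-SPLITTING METHOD FOR ORTHOGONALLY INVARIANT POSITIVE SEMIDEFINITE SECOND-ORDER CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the parallel matrix-splitting method of Wang and Lin converges on large random problems over second-order cones of equal size. The matrix is positive semidefinite and orthogonally invariant, its extreme eigenvalues converge, and its limiting spectrum has mass less than 1/2 at zero. The right-hand side is Gaussian if the cone size is fixed. If the cone size grows, it may have independent entries with any common density of finite variance. We prove that the local convergence factor tends to an explicit number $\rho<1$, even for singular matrices. The regularized iterates satisfy a dimension-free geometric error estimate with every base above $\rho$ and with no base below it. For a uniform spectrum starting at zero, $\rho$ is nonincreasing in the cone size, and for large cones it strictly exceeds the value obtained by treating the solution as independent of the matrix.

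**Key words:** *matrix splitting, second-order cone complementarity problem, convergence factor, random matrix*

**Mathematics Subject Classification:** *90C33, 65F10, 60B20*

## 1 Introduction

This paper concerns the linear second-order cone complementarity problem (LSOCCP)

$$\text{find } z\in\mathbb R^n \quad\text{such that}\quad z\in\mathcal K,\quad Mz+q\in\mathcal K,\quad z^T(Mz+q)=0. \tag{1.1}$$

The matrix $M$ is symmetric positive semidefinite, $n=ml$ with $l\ge2$, and $\mathcal K$ is the product of $m$ copies of $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|x_2\|\}$. Since $\mathcal K^2$ is a rotated quadrant, $l=2$ gives the classical linear complementarity problem.

Hayashi et al. [2] carried matrix splitting over to (1.1), and Zhang and Yang [3] proved linear convergence for positive definite $M$. Wang and Lin [1] introduced a Jacobi-type splitting with a decreasing regularization parameter. They gave a condition under which the iterates are bounded and cluster only at solutions, but no rate.

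Their experiments show something that this theory does not explain. The test matrices have random eigenvectors, and they either have condition number about $10^6$ or are singular. The usual contraction estimate therefore allows millions of iterations or says nothing. Yet at tolerance $10^{-6}$, all average iteration counts of their method in [1, Tables 1 and 2] lie between 45 and 50 when $l\ge40$, and between 61 and 74 when $10\le l\le25$. We ask: *which number governs the speed of the method on such problems, and how does it depend on the size of the cones?*

For a fixed nondegenerate problem, the local rate of a projected gradient iteration is a spectral radius that depends on the unknown solution [4, 5]. For random problems, dimension-free rate bounds are known in constrained recovery [6]. Precise asymptotics are known for unconstrained least squares [7] and for gradient flow on smooth risks [8]. Hessians at data-dependent critical points of smooth Gaussian models are studied in [9, 10, 11]. To our knowledge, the limiting factor for (1.1) has not been determined, even for the orthant. Under assumptions (A1) and (A2) below, we obtain the following results.

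- The local factor of the unregularized iteration converges in probability to an explicit $\rho<1$.
- For every regularization schedule, the iterates obey an error estimate with any base $r\in(\rho,1)$ and a constant independent of $n$. No base below $\rho$ is possible.
- If the splitting parameter is at least the limiting largest eigenvalue, or the limiting spectrum is uniform from zero to that eigenvalue, then $\rho$ is nonincreasing in $l$. In these cases, its value for large cones does not depend on their number.

Three ideas in the proof are borrowed. Conditioning on a prescribed solution is the Kac–Rice method, as in [9, 11]. The constants $s$ and $v$ below are suggested by the state evolution of vector approximate message passing [12]. The use of concentration to upgrade a subexponentially small probability goes back at least to Frieze [13].

Section 2 recalls the method and defines $\rho$. Section 3 proves the main theorem. Section 4 simplifies the formula for $\rho$, and Section 5 gives numerical values.

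## 2 Regularized Parallel Method for Random LSOCCP

We state the method of [1] without its stopping test.

**Algorithm 2.1.**

**S0.** Take $\lambda>\lambda_{\max}(M)/2$, a point $z^0\in\mathcal K$, and numbers $\delta_k\ge0$.

**S1.** For $k=0,1,\dots$, let $z^{k+1}$ solve (1.1) with matrix $(\lambda+\delta_k)I$ and vector $(M-\lambda I)z^k+q$.

In [1] the $\delta_k$ are positive and decrease to zero. We consider a sequence of problems with $n\to\infty$ that satisfies the following assumptions.

**(A1)** $M=U^T\Lambda U$, where $U$ is Haar distributed on $SO(n)$ and $\Lambda=\operatorname{diag}(t_1,\dots,t_n)$ is deterministic, with $0\le t_1\le\dots\le t_n$. The empirical spectral distribution (ESD) of $\Lambda$ converges weakly to $\mu$, and $\mu(\{0\})<1/2$. Moreover, $t_1,t_3\to t_-$ and $t_{n-2},t_n\to t_+$, and $\lambda>t_+/2$ is fixed.

**(A2)** The vector $q$ is independent of $U$, and one of the following holds:

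- (a) $l$ is fixed and $q$ is standard Gaussian;
- (b) $l\to\infty$, the entries of $q$ are independent with a fixed density of finite variance, and either $m=1$ for all $n$ or $m\ge2$ for all $n$.

Using $O(n)$ in place of $SO(n)$ gives the same law of $M$. Case (b) covers both test families of [1] with $m$ fixed, if their random orthogonal factor is taken to be Haar distributed.

Dividing $M$, $q$ and $\delta_k$ by $\lambda$ leaves the iterates unchanged, and scaling $(q,z^0)$ scales them. We therefore **normalize $\lambda=1$ and $\mathbb Eq_j^2=1$**. With $P$ the projection onto $\mathcal K$, step S1 reads

$$z^{k+1}=\frac{T(z^k)}{1+\delta_k},\qquad T(z):=P(Az-q),\qquad A:=I-M. \tag{2.1}$$

For large $n$ we have $\|A\|\le1$, so $T$ is nonexpansive. Its fixed points are the solutions of (1.1).

The *gap* of a block $(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}$ is $\big||x_1|-\|x_2\|\big|$. A vector $x\in\mathbb R^n$ is *nondegenerate* if all its blocks have positive gap. Near such a vector $P$ is smooth, with a block diagonal Jacobian (see, e.g., [14]). The Jacobian block is $I$ if $x_1>\|x_2\|$, is $0$ if $x_1<-\|x_2\|$, and otherwise is

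$$\frac12\begin{pmatrix}1&\bar x_2^T\\ \bar x_2&(1+\omega)I-\omega\bar x_2\bar x_2^T\end{pmatrix},\qquad \bar x_2=\frac{x_2}{\|x_2\|},\quad \omega=\frac{x_1}{\|x_2\|}. \tag{2.2}$$

This matrix has eigenvalues $1$, $0$ and $(1+\omega)/2$, the last with multiplicity $l-2$.

We now define $\rho$. Since $\mu(\{0\})<1/2$, there is a unique $s>0$ such that

$$\int u\,d\mu=\frac12,\qquad u(t):=\frac{s}{s+t}.$$

Put $\kappa:=\int u^2d\mu\in[\frac14,\frac12)$, $v:=2\kappa/(1-2\kappa)$, and

$$\Sigma(t):=\begin{pmatrix}u^2/\kappa&2u-u^2/\kappa\\ 2u-u^2/\kappa&2-4u+u^2/\kappa\end{pmatrix}.$$

Direct computation gives

$$\int\Sigma\,d\mu=I,\qquad \det\Sigma=\frac{4u^2}{v},\qquad (-t/s,\,1)\,\Sigma(t)\,(-t/s,\,1)^T=\frac2v. \tag{2.3}$$

In particular, $\Sigma(t)\succ0$.

The cone size enters through a symmetric random variable $\omega\in[-1,1]$. In case (b), let $\omega=0$. In case (a), let $\omega$ equal $1$ and $-1$ with probability $1/l$ each. With the remaining probability, let it equal $\gamma_1/\|\gamma_2\|$ clipped to $[-1,1]$, where $(\gamma_1,\gamma_2)$ is standard Gaussian in $\mathbb R\times\mathbb R^{l-1}$. Set

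$$d:=\phi(\omega),\qquad \phi(\omega):=\frac{1+\omega}{1+\omega+s(1-\omega)},\qquad \bar d:=\begin{cases}1,&m\ge2,\\ 1/(1+s),&m=1.\end{cases}$$

Let $a_+:=1-t_-$ and $a_-:=t_+-1$. For a sign $\sigma$ and $\xi>a_\sigma$, define

$$g(\xi):=\int\frac{d\mu(t)}{\xi-\sigma(1-t)},\qquad \Gamma(\xi):=\int\frac{\Sigma(t)\,d\mu(t)}{\xi-\sigma(1-t)},$$

$$R(\xi):=\xi-\frac1{g(\xi)},\qquad \hat R(\xi):=\xi-\big(\Gamma(\xi)^{-1}\big)_{11}.$$

Call $(\xi,r)$ *admissible* for $\sigma$ if $\xi>a_\sigma$ and

$$r>\max\{0,\ \bar dR(\xi),\ \hat R(\xi)\},\qquad \mathbb E\,\frac{d}{r-R(\xi)d}<g(\xi). \tag{2.4}$$

The admissible pairs form an open set. Define

$$\rho_\sigma:=\inf\{r:(\xi,r)\text{ is admissible for }\sigma\text{ for some }\xi\},\qquad \rho:=\max\{\rho_+,\rho_-\}. \tag{2.5}$$

**Lemma 2.1.** *We have $\rho_\sigma\le\max\{a_\sigma,0\}$ and $\rho<1$.*

*Proof.* If $r=\xi>\max\{a_\sigma,0\}$, then $d/(r-Rd)\le1/(r-R)=g$, with strict inequality when $d<1$. Hence $(\xi,r)$ is admissible. This gives the first claim, and $\rho_-<1$.

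Let $\sigma=+$ and consider $\xi=1+s$. At this point $g=1/(2s)$, $R=1-s$, $g'=-\kappa/s^2$ and $R'=1-4\kappa\le0$. Also $(\Gamma^{-1})_{11}\ge1/\Gamma_{11}>s$, so $\hat R<1$. Finally, $d/(1-Rd)=(1+\omega)/(2s)$. Thus the function $\mathbb E[d/(1-R(\xi)d)]-g(\xi)$ vanishes at $1+s$, and its derivative there is

$$(1-4\kappa)\frac{1+\mathbb E\omega^2}{4s^2}+\frac{\kappa}{s^2}\ge\frac{1-2\kappa}{2s^2}>0.$$

So $(\xi,1)$ is admissible for $\xi$ slightly below $1+s$. By openness, $\rho_+<1$. □

## 3 Exact Convergence Factor

The Jacobian of $P$ at the solution depends on $M$. To handle this, we first prescribe the solution and compute the factor under the conditional law of $M$. We then show that the result survives perturbations of the data, and that a random problem is close to one constructed in this way.

For $D\succeq0$ write $\|A\|_D:=\|D^{1/2}AD^{1/2}\|$, which is the spectral radius of $DA$. We have

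$$0\preceq D_1,D_2\preceq D\quad\Longrightarrow\quad\|D_1^{1/2}AD_2^{1/2}\|\le\|A\|_D. \tag{3.1}$$

Since $\|D^{1/2}-D_1^{1/2}\|\le\|D-D_1\|^{1/2}$, the quantity $\|A\|_D$ is uniformly continuous on bounded sets, with a modulus independent of $n$.

For a compactly supported probability measure $\alpha$, and $\xi$ to the right of its support, put $G_\alpha(\xi):=\int(\xi-t)^{-1}d\alpha(t)$ and $R_\alpha(\xi):=\xi-1/G_\alpha(\xi)$. By the Cauchy–Schwarz inequality, $R_\alpha$ is nonincreasing and $1/G_\alpha$ is concave. We use three known facts, in which $O$ is Haar distributed on $SO(n)$.

**(F1)** [15, Sections 2.3 and 4.4] If $f$ is 1-Lipschitz for the Frobenius norm, then $\mathbb P(|f(O)-\mathbb Ef(O)|>t)\le4e^{-cnt^2}$, with $c>0$ absolute. The same holds for 1-Lipschitz functions of $(O,\gamma/\sqrt n)$, where $\gamma$ is an independent standard Gaussian vector.

**(F2)** [16, Theorem 5.2] Let $X_n,Y_n$ be uniformly bounded deterministic symmetric matrices whose ESDs converge to $\alpha,\beta$. Then $O^TX_nO$ and $Y_n$ are asymptotically free. In particular, the ESD of their sum converges in probability to $\alpha\boxplus\beta$, and $G_{\alpha\boxplus\beta}^{-1}(\theta)=G_\alpha^{-1}(\theta)+G_\beta^{-1}(\theta)-1/\theta$ for small $\theta>0$. If $\alpha$ and $\beta$ have mean zero, then $n^{-1}\operatorname{tr}[(O^TX_nOY_n)^k]\to0$ in probability for each $k\ge1$.

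**(F3)** [17, Theorem 6] Let $Z_n$ be symmetric, with ESD converging to $\alpha$. Suppose that both extreme eigenvalues converge, the largest to $a$. Put $K(\theta):=\inf\{\xi>a:G_\alpha(\xi)\le\theta\}$. Then, for $\theta>0$ and the uniform probability measure $dh$ on the unit sphere,

$$\frac2n\log\int e^{n\theta h^TZ_nh/2}\,dh\to\int_0^\theta\Big(K(\theta')-\frac1{\theta'}\Big)d\theta'.$$

The first lemma is a variational form of known results on extreme eigenvalues of sums; compare [18] for the unitary case. We prove the form we need, using spherical integrals as in [19].

**Lemma 3.1.** *In (F2), suppose that $\lambda_{\max}(X_n)\to a$ and $\lambda_{\max}(Y_n)\to b$. Then $\lambda_{\max}(O^TX_nO+Y_n)$ converges in probability to*

$$\Theta:=\inf_{\xi>a,\ \zeta>b}\max\{R_\alpha(\xi)+\zeta,\ \xi+R_\beta(\zeta)\}.$$

*Moreover, $\Theta<0$ if and only if some $\xi>a$ satisfies $-R_\alpha(\xi)>b$ and $G_\beta(-R_\alpha(\xi))<G_\alpha(\xi)$.*

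*Proof.* The last assertion follows from the monotonicity and continuity of $R_\beta$, by letting $\zeta$ increase to $-R_\alpha(\xi)$.

Suppose first that $\alpha$ has an atom at $a$ and $\beta$ has an atom at $b$. Then $F(\theta):=G_\alpha^{-1}(\theta)+G_\beta^{-1}(\theta)-1/\theta$ is analytic on $(0,\infty)$, and $\Theta=\inf F$. By concavity of $1/G_\alpha$ and $1/G_\beta$, the function

$$\theta^2F'(\theta)=1-\frac1{(1/G_\alpha)'(G_\alpha^{-1}(\theta))}-\frac1{(1/G_\beta)'(G_\beta^{-1}(\theta))}$$

is nondecreasing.

Let $Z_n=O^TX_nO+Y_n$. By (F1) and (F2), every subsequence has a further subsequence along which (F3) applies to $X_n$, to $Y_n$, and almost surely to $Z_n$, with $\lambda_{\max}(Z_n)$ tending to a constant $c$. We show that $c=\inf F$.

Let $K$ be the function of (F3) for $Z_n$, and put $\theta_0:=G_{\alpha\boxplus\beta}(c+)$. By (F2) and analyticity, $K=F$ on $(0,\theta_0)$. If $\theta_0=\infty$, we are done. Otherwise $F>c$ on $(0,\theta_0)$, $F(\theta_0)=c$, and $K=c$ on $[\theta_0,\infty)$. The expected spherical integral of $Z_n$ is the product of those of $X_n$ and $Y_n$. Markov's inequality and (F3) therefore give $\int_{\theta_0}^\theta(F-c)\ge0$ for all $\theta>\theta_0$. Hence $F'(\theta_0)\ge0$, so $F'\ge0$ on $[\theta_0,\infty)$, and $c=\inf F$.

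In general, let $X_n^\varepsilon$ be obtained by raising the $k=\lceil\varepsilon n\rceil$ largest eigenvalues of $X_n$ to $\lambda_{\max}(X_n)$, and define $Y_n^\varepsilon$ likewise. The first case applies to this pair and gives a limit $\Theta^\varepsilon$. As $\varepsilon\downarrow0$, the corresponding transforms decrease pointwise to $G_\alpha$ and $G_\beta$, so $\Theta^\varepsilon\downarrow\Theta$. Put $L(X,Y):=\mathbb E\lambda_{\max}(X+OYO^T)$, which is symmetric in $X$ and $Y$. By (F1), it suffices to show that, for bounded $X,Y$ and large $n$,

$$0\le L(X^\varepsilon,Y)-L(X,Y)\le C\sqrt{\varepsilon\log(3/\varepsilon)}. \tag{3.2}$$

Let $\mathcal F$ be the span of the $k$ raised eigenvectors. For a unit vector $f\in\mathcal F$, let $L_f$ be the largest eigenvalue of the compression of $X^\varepsilon+OYO^T$ to $\mathcal F^\perp\oplus\mathbb Rf$. The law of $L_f$ does not depend on $f$. Taking for $f$ a top eigenvector of $X$ shows that $\mathbb EL_f\le L(X,Y)$. Also $\lambda_{\max}(X^\varepsilon+OYO^T)=\max_fL_f$. Restricting $f$ to an $\varepsilon$-net with at most $(3/\varepsilon)^k$ points changes this maximum by $O(\varepsilon)$. Now (F1) and a union bound give (3.2). □

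We next describe the prescribed solutions. For nondegenerate $x\in\mathbb R^n$ put

$$z:=P(x)/s,\quad w:=P(-x),\quad y:=z-w,\quad E:=2P'(x)-I,\quad D:=P'(y).$$

Then $x=sz-w$ and $z=P(y)$. The vector $z$ solves (1.1) with $q$ equal to

$$q(U,x):=w-Mz=AP(y)-y. \tag{3.3}$$

In passing from $x$ to $y$, each spectral value $x_1\pm\|x_2\|$ of a block is divided by $s$ if it is positive and is unchanged otherwise. Thus $y$ is nondegenerate, and (2.2) gives

$$D=\phi(E),\qquad Dz=z,\qquad Dw=0.$$

Call a sequence of nondegenerate vectors $x$ *typical* if the empirical law of the $m$ pairs $(x_{i,1},\|x_{i,2}\|)/\sqrt l$ converges, weakly and with second moments, to the following limit:

- the law of $\sqrt{v/l}\,(\gamma_1,\|\gamma_2\|)$ in case (a);
- the point mass at $(0,\sqrt v)$ in case (b).

The limit is symmetric in the first coordinate and gives no mass to pairs with zero gap. A typical sequence therefore has the following properties.

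**(T1)** $\|sz\|^2/n\to v/2$ and $\|w\|^2/n\to v/2$. The ESDs of $E$ and $D$ converge to the laws of $\omega$ and $d$.

**(T2)** Any $o(m)$ blocks contribute $o(n)$ to $\|x\|^2$. The proportion of blocks with $z_i\ne0$ has a limit, which is at least $3/4$.

**(T3)** For each $\varepsilon>0$ there is $\Delta>0$, the same for all typical sequences, such that for large $n$ at most $\varepsilon m/4$ blocks of $y$ have gap below $\Delta\sqrt l$.

A *frame* is a matrix $V\in\mathbb R^{n\times2}$ with $V^TV=I$. Call a sequence of frames *typical* if $V^Th(\Lambda)V\to\int h\Sigma\,d\mu$ for every continuous function $h$.

**Lemma 3.2.** *There are measurable sets $\mathcal X_n$ of vectors and $\mathcal V_n$ of frames such that every sequence drawn from them is typical, and*

$$\operatorname{vol}(\mathcal X_n)\ge e^{-o(n)}(2\pi ev)^{n/2},\qquad \operatorname{unif}(\mathcal V_n)\ge e^{-o(n)}v^{-n/2}\prod_{j=1}^n2u(t_j),$$

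*where $\operatorname{unif}$ is the invariant probability measure on frames.*

*Proof.* For $x\sim N(0,vI)$, the convergence that defines typicality holds in probability. So we can choose $\mathcal X_n$ with probability tending to one under this law. On $\mathcal X_n$ the Gaussian density is $(2\pi ev)^{-n/2}e^{o(n)}$, which gives the first bound.

Let $Z\in\mathbb R^{n\times2}$ have independent rows $Z_j\sim N(0,\Sigma(t_j))$. By the law of large numbers, in probability,

$$\frac1nZ^Th(\Lambda)Z\to\int h\Sigma\,d\mu,\qquad \frac1n\sum_jZ_j\Sigma(t_j)^{-1}Z_j^T\to2.$$

Using a countable dense family of functions $h$, choose compact sets $\mathcal Z_n$ of probability tending to one on which these limits hold uniformly. On $\mathcal Z_n$ we have $Z^TZ/n\to I$ by (2.3). Hence the standard Gaussian density there equals $e^{o(n)}\prod_j(\det\Sigma(t_j))^{1/2}$ times the density of $Z$. The map $Z\mapsto Z(Z^TZ)^{-1/2}$ takes the standard Gaussian measure to $\operatorname{unif}$. Let $\mathcal V_n$ be the image of $\mathcal Z_n$, and use (2.3). □

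A limit that holds along every sequence from $\mathcal X_n\times\mathcal V_n$ holds uniformly on these sets. We use this without further comment.

Given $x$ and $V$, put $V_0:=(z/\|z\|,\,w/\|w\|)$ and $H:=\{z,w\}^\perp$. Let $\mathbb P_{x,V}$ be the law of $U$ conditioned on $UV_0=V$. Under this law $U=U_0O$, where $U_0$ is a fixed rotation with $U_0V_0=V$, and $O$ is a Haar rotation of $H$ that fixes $z$ and $w$. Thus $A=O^TA_0O$ with $A_0:=U_0^T(I-\Lambda)U_0$.

For a set $S$ of blocks, let $D^S$ and $D_S$ be obtained from $D$ by replacing the blocks in $S$ with $I$ and with $0$, respectively.

**Lemma 3.3.** *Let $x$ and $V$ be typical, and let $\varepsilon_n\to0$. Then, in $\mathbb P_{x,V}$-probability,*

$$\max_{|S|\le\varepsilon_nm}\ \max_{D'\in\{D^S,D_S\}}\big|\,\|A\|_{D'}-\rho\,\big|\to0.$$

*Proof.* Each $\|A\|_{D'}$ is a bounded 2-Lipschitz function of $O$, and there are $e^{o(n)}$ choices of $D'$. By (F1) and a union bound, it suffices to show that the means converge to $\rho$ uniformly. For this it is enough to prove convergence in probability along an arbitrary deterministic sequence of choices $D'$.

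*Step 1: reduction to $H$.* By (T1) and (T2), $D'$ is within $o(1)$ in norm of $1\oplus0\oplus D_H$ on $\mathbb Rz\oplus\mathbb Rw\oplus H$, where $D_H$ is the compression of $D'$ to $H$. The ESD of $D_H$ converges to the law of $d$.

We also have $\|D_H\|\to\bar d$. If $m=1$, then $S$ is eventually empty and $D_H=(\phi(0)+o(1))I$. If $m\ge2$, then by (T2) at least two blocks outside $S$ have $z_i\ne0$. A nonzero linear combination of these two blocks of $z$ lies in $H$ and is fixed by $D'$.

Fix $\sigma$. For $0\le\chi<\bar d$ put

$$D_\chi:=1\oplus0\oplus\max\{D_H,\chi\},\qquad \ell_\chi:=\lambda_{\max}\big(\sigma D_\chi^{1/2}AD_\chi^{1/2}\big)\ge0,$$

where the maximum is applied to the eigenvalues of $D_H$. Then $|\ell_\chi-\ell_0|\le2\sqrt\chi$. It remains to show that $\ell_0\to\rho_\sigma$.

*Step 2: two Schur complements.* Write the compression of $\sigma A_0$ to $\mathbb Rz\oplus H$ as

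$$\begin{pmatrix}c_n&p^T\\ p&A_H\end{pmatrix}.$$

Since $V$ is typical, $c_n$ converges to a limit $\bar c$. For $\xi>a_\sigma$ we also have $V_0^T(\xi-\sigma A_0)^{-1}V_0\to\Gamma(\xi)$. Block inversion then gives

$$c_n+p^T(\xi-A_H)^{-1}p\to\hat R(\xi). \tag{3.4}$$

In particular, $\hat R$ is nonincreasing and $\hat R\ge\bar c$.

For $\chi>0$ and $r>\max\{0,\bar c\}$, define on $H$

$$X:=A_H+\frac{pp^T}{r-c_n},\qquad Y:=-r\max\{D_H,\chi\}^{-1}.$$

The inequality $\ell_\chi<r$ says that $rD_\chi^{-1}-\sigma A$ is positive definite on $\mathbb Rz\oplus H$. Taking Schur complements, we obtain for $\xi>a_\sigma$ and large $n$

$$\ell_\chi<r\iff\lambda_{\max}(O^TXO+Y)<0, \tag{3.5}$$

$$\lambda_{\max}(X)<\xi\iff r>c_n+p^T(\xi-A_H)^{-1}p. \tag{3.6}$$

The ESD of $X$ converges to the law of $\sigma(1-t)$ under $\mu$. Passing to subsequences, we may assume that $\lambda_{\max}(X)\to a$. Interlacing and (A1) give $a\ge a_\sigma$. Also $\lambda_{\max}(Y)\to-r/\bar d$. By Lemma 3.1, the eigenvalue in (3.5) has a limit $\Theta$, and $\Theta<0$ exactly when some $\xi>a$ satisfies

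$$r>\bar dR(\xi),\qquad \mathbb E\frac{d_\chi}{r-R(\xi)d_\chi}<g(\xi),\qquad\text{where } d_\chi:=\max\{d,\chi\}. \tag{3.7}$$

*Step 3: upper bound.* Let $(\xi,r)$ be admissible. Then $r>\hat R(\xi')\ge\bar c$ for some $\xi'\in(a_\sigma,\xi)$. By (3.4) and (3.6), $a\le\xi'<\xi$. For small $\chi$, (3.7) holds by continuity. Hence $\ell_0\le r+2\sqrt\chi$ with probability tending to one.

*Step 4: lower bound.* Let $0<r<r'<\rho_\sigma$ with $r\ne\bar c$. If $r<\bar c$, then $\ell_\chi\ge c_n>r$ for large $n$. Let $r>\bar c$, and suppose that $\Theta\le0$. Keep $X$ and replace $Y$ by $(r'/r)Y\preceq Y-(r'-r)I$. The limit becomes negative, so (3.7) holds with $r'$ in place of $r$, for some $\xi>a$. The integrand is increasing in $d_\chi$, so the inequality also holds with $d$ in place of $d_\chi$. Since $\xi>a$, (3.4) and (3.6) give $r'>r\ge\hat R(\xi)$. Thus $(\xi,r')$ is admissible, contradicting $r'<\rho_\sigma$. Therefore $\Theta>0$.

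In both cases $\ell_0\ge r-2\sqrt\chi$ with probability tending to one. Letting $\chi\to0$ and $r\to\rho_\sigma$ in Steps 3 and 4 proves the lemma. □

Fix $\eta>0$ with $r_0:=\rho+2\eta<1$. For $\varepsilon>0$, call a pair $(U,x)$ *good* if $x\in\mathcal X_n$ and

$$\big|\,\|A\|_{D'}-\rho\,\big|\le\eta\qquad\text{for all }D'\in\{D^S,D_S\}\text{ with }|S|\le\varepsilon m.$$

We fix $\varepsilon>0$ so that, for all large $n$,

$$\mathbb P_{x,V}\big((U,x)\text{ is good}\big)\ge3/4\qquad\text{for all }x\in\mathcal X_n,\ V\in\mathcal V_n. \tag{3.8}$$

If no such $\varepsilon$ existed, a diagonal sequence with $\varepsilon_n\to0$ would contradict Lemma 3.3.

**Lemma 3.4.** *There are $\theta,\tau>0$ with the following property for all large $n$. Let $(U,x)$ be good, and let*

$$0\preceq\tilde M\preceq2I,\qquad\|\tilde M-M\|\le\theta,\qquad\|\tilde q-q(U,x)\|\le\theta\sqrt n.$$

*Define $\tilde A$ and $\tilde T$ from $(\tilde M,\tilde q)$ as in (2.1). Then $\tilde T$ has a unique fixed point $z^*$, and*

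$$\|\tilde T^k(z')-z^*\|\le r_0^{k-1}\|z'-z^*\|\qquad\text{for }k\ge1,\ \|z'-z^*\|\le\tau\sqrt n. \tag{3.9}$$

*If $y^*:=\tilde Az^*-\tilde q$ is nondegenerate, then $\big|\,\|\tilde A\|_{P'(y^*)}-\rho\,\big|\le2\eta$.*

*Proof.* Let $\chi>0$, and let $\mathcal B$ be the ball of radius $2\tau\sqrt n$ about $y$. We claim that, for small $\tau$, any $y',y''\in\mathcal B$ satisfy

$$P(y')-P(y'')=\bar D(y'-y''),$$

where $\bar D$ is symmetric and block diagonal, $0\preceq\bar D\preceq I$, and $\|\bar D_i-D_i\|\le\chi$ for all but at most $\varepsilon m/2$ blocks.

Take $\Delta$ from (T3). By (2.2) there is $\Delta'>0$, depending only on $\Delta$ and $\chi$, with the following property. If $y_i$ has gap at least $\Delta\sqrt l$, then on the ball of radius $\Delta'\sqrt l$ about $y_i$ the block Jacobian exists and is within $\chi$ of $D_i$. At most $8\tau^2m/\Delta'^2$ indices $i$ have $y_i'$ or $y_i''$ outside this ball. Choose $\tau$ so that this number is at most $\varepsilon m/4$.

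On the blocks that meet both requirements, let $\bar D_i$ be the average of the Jacobian over the segment $[y_i',y_i'']$. On the other blocks put $h=y_i'-y_i''$ and $h'=P(y')_i-P(y'')_i$. Take $\bar D_i=h'h'^T/(h^Th')$, or $\bar D_i=0$ if $h'=0$. Since $h^Th'\ge\|h'\|^2$, we have $0\preceq\bar D_i\preceq I$. This proves the claim. The same bounds hold for $\bar D=P'(y')$ when $y'\in\mathcal B$ is nondegenerate.

For any two such matrices $\bar D,\bar D'$ there is a set $S$ with $|S|\le\varepsilon m$ such that $\bar D,\bar D'\preceq D^S+\chi I$ and $D_S\preceq\bar D+\chi I$. By (3.1), goodness and uniform continuity, for small $\chi$ and $\theta$ we get

$$\|\bar D^{1/2}\tilde A\bar D'^{1/2}\|\le r_0,\qquad\|\tilde A\|_{\bar D}\ge\rho-2\eta. \tag{3.10}$$

Consequently, for any $k$ such matrices,

$$\|\bar D^{(k)}\tilde A\bar D^{(k-1)}\cdots\tilde A\bar D^{(1)}\|\le r_0^{k-1}. \tag{3.11}$$

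Put $y^0=y$ and $y^{k+1}=\tilde AP(y^k)-\tilde q$. By (3.3) and (T1), $\|y^1-y^0\|\le C\theta\sqrt n$. As long as $y^0,\dots,y^k\in\mathcal B$, (3.11) gives $\|y^{k+1}-y^k\|\le r_0^{k-1}\|y^1-y^0\|$. For small $\theta$, induction shows that the sequence stays within $\tau\sqrt n$ of $y$ and converges to a point $y^*$. Then $z^*=P(y^*)$ is fixed by $\tilde T$, and $y^*=\tilde Az^*-\tilde q$.

If $\|z'-z^*\|\le\tau\sqrt n$, then by nonexpansiveness all points $\tilde A\tilde T^j(z')-\tilde q$ lie within $\tau\sqrt n$ of $y^*$, hence in $\mathcal B$. So (3.11) gives (3.9). Thus $z^*$ is an isolated point of the convex set of fixed points, and it is unique. The last assertion follows from (3.10). □

**Lemma 3.5.** *Let $\mathcal E:=\{(U,q(U,x)):(U,x)\text{ is good}\}$. If $q$ is standard Gaussian and independent of $U$, then $\mathbb P((U,q)\in\mathcal E)\ge e^{-o(n)}$.*

*Proof.* Fix $U$. By the uniqueness in Lemma 3.4 and the relation $x=sz-w$, the map $x\mapsto q(U,x)$ is injective on the set of $x$ for which $(U,x)$ is good. A change of variables gives

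$$\mathbb P\big((U,q)\in\mathcal E\big)=\int_{\mathcal X_n}\mathbb E_U\Big[\mathbf 1_{\rm good}\,(2\pi)^{-n/2}e^{-\|q(U,x)\|^2/2}\,\Big|\det\frac{\partial q}{\partial x}\Big|\Big]dx. \tag{3.12}$$

Put $W:=(sI-M)(sI+M)^{-1}$. The two expressions in (3.3) yield

$$-\frac{\partial q}{\partial x}=\frac{sI+M}{2s}(I-WE)=(I-AD)\big(P'(x)/s+I-P'(x)\big).$$

For a good pair, the Neumann series gives $\|(I-AD)^{-1}\|\le1+1/(1-r_0)$. Hence $\|(I-WE)^{-1}\|\le C_0$, with $C_0$ independent of $n$. Since $\|W\|,\|E\|\le1$, it follows that for $0<\vartheta<1$,

$$|\det(I-\vartheta WE)|\le|\det(I-WE)|\,\big(1+(1-\vartheta)C_0\big)^n. \tag{3.13}$$

By the choice of $s$, we have $n^{-1}\operatorname{tr}W\to\int(2u-1)d\mu=0$. Also $n^{-1}\operatorname{tr}E\to\mathbb E\omega=0$. Both matrices differ from their compressions to $H$ by bounded matrices of rank at most 4. Under $\mathbb P_{x,V}$, the compression of $W$ is a deterministic matrix conjugated by $O$. Hence (F2) gives, in probability,

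$$\frac1n\log\det(I-\vartheta WE)=-\sum_{k\ge1}\frac{\vartheta^k}{k}\cdot\frac1n\operatorname{tr}[(WE)^k]\to0.$$

Let $\epsilon'>0$, and take $\vartheta$ close to 1. By (3.8) and (3.13), for large $n$ and all $x\in\mathcal X_n$, $V\in\mathcal V_n$,

$$\mathbb P_{x,V}\big((U,x)\text{ is good and }|\det(I-WE)|\ge e^{-\epsilon'n}\big)\ge1/2.$$

Now restrict (3.12) to those $U$ with $V=UV_0\in\mathcal V_n$. With $V_1,V_2$ the columns of $V$, we have $Uq(U,x)=\|w\|V_2-\|z\|\Lambda V_1$. So (T1) and the last identity in (2.3) give $\|q(U,x)\|^2=n+o(n)$. Since $UV_0$ is uniformly distributed and $(s+t)/(2s)=1/(2u(t))$, Lemma 3.2 shows that (3.12) is at least

$$e^{-\epsilon'n-o(n)}\,(2\pi ev)^{n/2}\cdot v^{-n/2}\prod_j2u(t_j)\cdot(2\pi e)^{-n/2}\cdot\prod_j\frac1{2u(t_j)}=e^{-\epsilon'n-o(n)}.$$

As $\epsilon'$ is arbitrary, the lemma follows. □

These lemmas lead to the main result.

**Theorem 3.6.** *Assume (A1) and (A2), normalized so that $\lambda=1$, and let $\rho<1$ be given by (2.5). Let $r\in(\rho,1)$ and $N>0$. There are constants $C$ and $C'$ independent of $n$, with $C'$ also independent of $r$ and $N$, such that the following hold with probability tending to one.*

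*(i) The LSOCCP (1.1) has a unique solution $z^*$. The map $T$ is differentiable at $z^*$, and the spectral radius $\rho_n$ of $T'(z^*)$ satisfies $|\rho_n-\rho|<r-\rho$. In particular, $\rho_n\to\rho$ in probability.*

*(ii) For all $z^0\in\mathcal K$ with $\|z^0-z^*\|\le N\|q\|$, all sequences $\delta_j\ge0$ and all $k$, Algorithm 2.1 satisfies*

$$\|z^k-z^*\|\le C\Big(r^k\|z^0-z^*\|+\|q\|\sum_{j<k}r^{k-1-j}\delta_j\Big). \tag{3.14}$$

*(iii) For every $k\ge1$,*

$$\limsup_{z'\to z^*,\ z'\in\mathcal K}\frac{\|T^k(z')-z^*\|}{\|z'-z^*\|}\ge\rho_n^k.$$

*(iv) For all $z^0\in\mathcal K$ and all sequences $\delta_j\ge0$, we have $\|z^k-z^*\|\le C'\|q\|$ whenever $k\ge C'\log(2+\|z^0\|/\|q\|)$.*

*Proof.* Choose $\eta$ so that $r_0=\rho+2\eta<r$.

(i) Let $q$ first be Gaussian. Consider the distance from $(U,q)$ to $\mathcal E$ in the metric $\|U-U'\|_F+\|q-q'\|/\sqrt n$. By Lemma 3.5 it vanishes with probability at least $e^{-o(n)}$. By (F1) its mean must tend to zero, so it tends to zero in probability. Since $\|U^T\Lambda U-U'^T\Lambda U'\|\le2\|U-U'\|$, Lemma 3.4 applies to the data $(M,q)$ with probability tending to one.

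In case (b), take a standard Gaussian vector $\gamma$ independent of $(U,q)$. Let $Q$ be a block diagonal rotation, depending only on $q$ and $\gamma$, that fixes the axis of each cone and turns $q_{i,2}$ into the direction of $\gamma_{i,2}$. Then $Q\mathcal K=\mathcal K$, and

$$\|Qq-\gamma\|^2\le\sum_i\Big((q_{i,1}-\gamma_{i,1})^2+\big|\,\|q_{i,2}\|^2-\|\gamma_{i,2}\|^2\big|\Big).$$

Since $l\to\infty$, the law of large numbers in $L^1$ shows that the right side has mean $o(n)$. Moreover, $UQ^T$ is Haar distributed and independent of $\gamma$. So, with probability tending to one, Lemma 3.4 applies to $(QMQ^T,Qq)$. This is the original problem in rotated coordinates.

In both cases we obtain a unique solution $z^*$ and the estimate (3.9) for $T$. We have $q=AP(y^*)-y^*$, and Lipschitz maps of $\mathbb R^n$ send null sets to null sets. Since $q$ has a density, $y^*$ is almost surely nondegenerate. Thus $T'(z^*)=P'(y^*)A$ and $|\rho_n-\rho|\le2\eta$.

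(iv) Choose $t_0>0$ and $\alpha_0>1/2$ such that, for large $n$, at least $n_0=\lceil\alpha_0n\rceil$ eigenvalues of $M$ exceed $t_0$. Then $M\succeq t_0\Pi$, where $\Pi$ projects onto a uniformly distributed subspace of dimension $n_0$. Realize this subspace as the row space of a standard Gaussian matrix $G\in\mathbb R^{n_0\times n}$. Gordon's inequality [20] gives

$$\mathbb E\min_{h\in\mathcal K,\|h\|=1}\|Gh\|\ge\sqrt{n_0-1}-\mathbb E\max_{h\in\mathcal K,\|h\|=1}\gamma^Th\ge\sqrt{n_0-1}-\sqrt{n/2},$$

where we used $\mathbb E\|P(\gamma)\|^2=n/2$. We have $\|\Pi h\|\ge\|Gh\|/\|G\|$, and $\|G\|\le3\sqrt n$ with probability tending to one. Gaussian concentration therefore gives a constant $c>0$ such that, with probability tending to one, $h^TMh\ge c\|h\|^2$ for all $h\in\mathcal K$.

Since $A^2\preceq I-(2-t_n)M$, it follows that $\|T(h)\|\le c'\|h\|+\|q\|$ on $\mathcal K$, with a constant $c'<1$. Hence $\|z^*\|\le\|q\|/(1-c')$ and $\|z^k\|\le c'^k\|z^0\|+\|q\|/(1-c')$. This proves (iv).

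(ii) We may assume that $\|q\|\le2\sqrt n$. By (2.1), $z^{k+1}-z^*$ is a convex combination of $T(z^k)-z^*$ and $-z^*$. So all iterates lie in a ball $\mathcal B'$ about $z^*$ of radius $C_1\|q\|$.

Choose $k_0$ with $r_0^{k_0-1}\le1/2$. Suppose that $\|z'-z^*\|\ge\tau\sqrt n$, and compare $z'$ with the point of the segment $[z^*,z']$ at distance $\tau\sqrt n$ from $z^*$. Nonexpansiveness and (3.9) give

$$\|T^{k_0}(z')-z^*\|\le\|z'-z^*\|-\tau\sqrt n/2.$$

Thus every orbit of $T$ starting in $\mathcal B'$ enters the region of (3.9) after a bounded number of steps. It follows that $\|T^k(z')-z^*\|\le C_2r_0^k\|z'-z^*\|$ on $\mathcal B'$. Choose $k_1$ with $C_2r_0^{k_1}\le r^{k_1}$.

We have $\|z^{k+1}-T(z^k)\|=\delta_k\|z^{k+1}\|\le C_3\|q\|\delta_k$. By nonexpansiveness,

$$\|z^{k+j}-z^*\|\le\|T^j(z^k)-z^*\|+C_3\|q\|\sum_{i=k}^{k+j-1}\delta_i.$$

The first term on the right is at most $r^{k_1}\|z^k-z^*\|$ for $j=k_1$, and at most $\|z^k-z^*\|$ for $j<k_1$. Applying this over consecutive groups of $k_1$ steps gives (3.14).

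(iii) We may assume that $\rho_n>0$. The eigenvalues of $P'(y^*)A$ are real. An eigenvector $h$ for an eigenvalue of modulus $\rho_n$ has the form $h=P'(y^*)h'$. The curve $\zeta\mapsto P(y^*+\zeta h')$ lies in $\mathcal K$ and has tangent $h$ at $z^*$. Along this curve the quotient in (iii) tends to $\rho_n^k$. □

Both terms of (3.14) are needed. If (3.14) held with some base $r'$, then letting the $\delta_j$ tend to zero and using (iii) would give $\rho_n^k\le Cr'^k$ for all $k$. Hence $r'\ge\rho_n$, whatever the constant $C$.

Also, (2.1) gives $\delta_k\|z^{k+1}\|\le\|z^{k+1}-z^*\|+\|z^k-z^*\|$. With probability tending to one, $q\notin\mathcal K$ and so $z^*\ne0$. Linear convergence therefore requires $\delta_k$ to decay geometrically. Conversely, by (3.14), any schedule with $\limsup\delta_k^{1/k}\le\rho$ gives an error of order $r^k$ for each fixed $r>\rho$.

## 4 Evaluating the Factor

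The term $\hat R$ in (2.4) comes from the direction of the solution itself, and records its dependence on $M$. We now determine when it matters and how $\rho$ varies with $l$. We write $l=\infty$ for case (b).

**Proposition 4.1.**

*(i) For $\sigma=+$ we have $\hat R\ge R$, with strict inequality unless $\mu$ is a point mass. For $\sigma=-$ we have $\hat R\le R$.*

*(ii) If $l=2$, then $\rho_\sigma=\inf_{\xi>a_\sigma}\max\{0,\ \xi-1/(2g(\xi))\}$.*

*(iii) If $l=\infty$, then for every number of cones,*

$$\rho_+=\inf_{\xi>a_+}\max\Big\{0,\ \frac{\xi}{1+s},\ \hat R(\xi)\Big\}. \tag{4.1}$$

*(iv) If $s\le1$, then $\rho_+$ is nonincreasing in $l\in\{2,3,\dots,\infty\}$.*

*(v) If $t_+\le1$, or if $\mu$ is uniform on $[0,t_+]$, then $s\le1$ and $\rho=\rho_+$.*

*Proof.* (i) Let $u_1,u_2$ be the first two moments of $u$ under the probability measure proportional to $d\mu(t)/(\xi-\sigma(1-t))$. For $\sigma=+$, both this weight and $u$ decrease in $t$. Chebyshev's association inequality, applied to $\mu$ and to $2u\,d\mu$, gives $u_1\ge1/2$ and $u_2/\kappa\ge2u_1$. The first inequality is strict unless $\mu$ is a point mass. For every real $b$,

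$$\frac{(1,b)\,\Gamma\,(1,b)^T}{g}=(1-b)^2\frac{u_2}{\kappa}+4b(1-b)u_1+2b^2\ge2u_1+2b^2(1-u_1)\ge2u_1.$$

The minimum of the numerator over $b$ is $1/(\Gamma^{-1})_{11}$, which proves the first claim. For $\sigma=-$ the weight increases in $t$, so $\Gamma_{11}\le g$ and $(\Gamma^{-1})_{11}\ge1/\Gamma_{11}\ge1/g$.

(ii) Here $d$ equals 0 or 1 with equal probability. Apart from the condition involving $\hat R$, (2.4) says that $r>\max\{0,\xi-1/(2g)\}$. Since $(1,1)\Sigma(1,1)^T=2$, the Cauchy–Schwarz inequality gives $1\le2g\,(\Gamma^{-1})_{11}$. Hence $\hat R\le\xi-1/(2g)$, and that condition is redundant.

(iii) Here $d=1/(1+s)$. The conditions $r>Rd$ and $d/(r-Rd)<g$ together say that $r>d\xi$. By (i), the condition $r>\bar dR$ follows from $r>\max\{0,\hat R\}$.

(iv) Let $(\xi,r)$ be admissible for some $l$, with $r<1$. By (i), only the last inequality in (2.4) depends on $l$. It reads $\mathbb E\psi(\omega)<g$, where

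$$\psi(\omega):=\frac{1+\omega}{(r-R)(1+\omega)+rs(1-\omega)}.$$

This function is convex if $R\ge r(1-s)$ and concave otherwise.

Suppose that $R<r(1-s)$. Then $R(\xi)<1-s=R(1+s)$, so $\xi>1+s$ and $(\xi-1)g(\xi)\ge1/2$. Concavity gives $g>\psi(1)/2=1/(2(r-R))$. Hence $r>\xi-1/(2g)\ge1$, a contradiction.

Thus $\psi$ is convex, and $\psi(\omega)+\psi(-\omega)$ is nondecreasing in $|\omega|$. The variable $\omega$ is symmetric. For $0\le c<1$, the probability $\mathbb P(|\omega|\le c)=(1-2/l)\,\mathbb P(|\gamma_1|\le c\|\gamma_2\|)$ is nondecreasing in $l$, and it equals 1 when $l=\infty$. So $(\xi,r)$ remains admissible for every larger $l$.

(v) Jensen's inequality gives $s\le\int t\,d\mu$, which is at most 1 in both cases. If $t_+\le1$, then $\rho_-=0$ by Lemma 2.1.

If $\mu$ is uniform on $[0,t_+]$, then the law of $t-1$ is that of $1-t$ shifted to the left by $2-t_+>0$. Let $(\xi,r)$ be admissible for $+$. Passing to the sign $-$ and the point $\xi-2+t_+$ leaves $g$ unchanged and lowers $R$. By (i), the pair $(\xi-2+t_+,r)$ is admissible for $-$. Hence $\rho_-\le\rho_+$. □

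## 5 Numerical Values

The test matrices of [1] have equally spaced eigenvalues between 1 and about $10^6$. Consider the limiting case of infinite condition number, in which the eigenvalues fill $[0,L]$ uniformly. By Proposition 4.1, $\rho=\rho_+$, and $\rho$ is nonincreasing in $l$.

Here the dependence between the solution and the matrix changes the answer for large cones. Indeed, $\hat R$ is nonincreasing, $\hat R(\xi)>R(\xi)\to1$ as $\xi\downarrow1$, and $\hat R(1+s)<1$. So the infimum in (4.1) is attained at a point $\xi\in(1,1+s)$ with $\xi/(1+s)=\hat R(\xi)>R(\xi)$. If $D$ were independent of $M$, the argument of Lemma 3.3 would give (4.1) with $R$ in place of $\hat R$ for $m\ge2$, and without this term for $m=1$. Either value is strictly smaller.

For this spectrum, $s\approx0.39795\,L/\lambda$ and $\kappa\approx0.28467$. Table 1 contains rounded evaluations of the formulas in Proposition 4.1. They are not simulation results, and no proof depends on them.

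**Table 1: Limiting factors for eigenvalues uniform on $[0,L]$**

| | $\lambda\downarrow L/2$ | $\lambda=L$ |
|---|---|---|
| Classical bound $\Vert I-M/\lambda\Vert$ | 1 | 1 |
| $\rho$ for $l=2$ | 0.771 | 0.886 |
| $\rho$ for $l=\infty$, any $m$ | 0.652 | 0.810 |
| Value for $l=\infty$, $m\ge2$, if $D$ were independent of $M$ | 0.571 | 0.740 |

These values agree qualitatively with the tables of [1]. The iteration counts there are in the tens, nearly the same for singular and nonsingular matrices, nearly independent of $n$ and $m$ for large cones, and higher for small cones. We do not claim to reproduce the individual counts, since [1] does not report the values of $\lambda$ and $\delta_k$ that were used.

## 6 Conclusions

Under (A1) and (A2), the speed of the parallel splitting method is governed by the number $\rho$ in (2.5), which stays below one when the condition number is infinite. Regularization does not affect this factor if $\limsup\delta_k^{1/k}\le\rho$, and it prevents linear convergence if $\delta_k$ does not decay geometrically. For cones of fixed size our proof requires a Gaussian $q$. We have not determined the factor in that case for other distributions, such as the uniform one.
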